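\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,natbib,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\D}{\mathcal D}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Lc}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{Online monotone density estimation and calibration under drift:\\ exact minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

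\begin{abstract}
We study online estimation of a monotone density that changes over time. This is the problem of learning a p-to-e calibrator under non-iid alternatives, which was left open by Hore, Wang and Ramdas. Let $V$ be the total $L_1$ distance travelled by the target in $n$ rounds. For densities bounded away from zero and infinity, we determine the minimax excess KL-risk and the minimax pathwise regret up to constant factors, for every $n$ and every $V\le n$. They are, respectively,
\[
n^{1/3}+\sqrt{nV}\qquad\text{and}\qquad n^{1/3}+\sqrt{nV}\,\log^{3/4}(e+n/V).
\]
The exponent $3/4$ comes from the matching of random points in the plane. One calibrator attains both rates without knowing $n$ or $V$. The first rate holds under arbitrary dependence and is attained in polynomial time. The second is attained in randomized polynomial time when $V\ge1$. In contrast, every method based on moving windows or scheduled restarts has worst-case risk of order at least $n^{3/5}V^{2/5}$. As an application, we obtain a calibrator that is asymptotically log-optimal whenever the oracle has sublinear drift and satisfies a moment condition.
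\end{abstract}

\section{Introduction}
We consider online estimation of a monotone density that moves while it is being learned. Write $\D$ for the non-increasing probability densities on $[0,1]$, and $\D_{a,b}$ for those with values in $[a,b]$. Observations $X_1,X_2,\ldots\in[0,1]$ arrive one at a time, and an \emph{algorithm} $\hat f$ announces a density $\hat f_t$ before seeing $X_t$. We call the algorithm a \emph{calibrator} if every $\hat f_t$ lies in $\D$. A calibrator turns sequentially valid p-values $P_t$ into a test supermartingale $\prod_{t\le n}\hat f_t(P_t)$ \citep{VW,RW}.

\citet{HWR} developed this connection. For iid data with a density in $\D_{a,b}$, they proved that the online Grenander (OG) and expert aggregation (EA) algorithms have excess KL-risk $O(n^{1/3})$. For EA they also bounded the regret against the best fixed density by $O(\sqrt{n\log n})$ on well-separated sequences. They left non-iid alternatives open. Such alternatives arise in their own changepoint experiment, where the p-values first move away from uniformity and then return towards it. The log-optimal calibrator then changes from round to round, and a guarantee against fixed calibrators does not control the distance to it.

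Throughout, $0<a<1<b<\infty$ are fixed. The letters $c,C$ denote positive constants that depend only on $a,b$ and may change between occurrences.

\subsection{Risk and regret under drift}
For a sequence of densities $f=(f_t)$, define its cumulative loss and its \emph{drift} by
\[
\Lc(f,n)=-\sum_{t=1}^n\log f_t(X_t),\qquad V_n(f)=\sum_{t=2}^n\|f_t-f_{t-1}\|_1 .
\]
Thus $V_n(f)$ is twice the path length in total variation. It allows both abrupt and gradual changes, including the motion of a jump of the density.

\paragraph{Stochastic well-specified setting.}
A law $\bQ$ is \emph{well specified} if the observations are adapted to a filtration $(\mathcal F_t)$ and $X_t$ has a conditional density $q_t\in\D_{a,b}$ given $\mathcal F_{t-1}$. The density $q_t$ may depend in any way on the past, including variables hidden from the algorithm. The excess KL-risk is
\[
\Risk_\bQ(\hat f;n)=\E_\bQ\bigl[\Lc(\hat f,n)-\Lc(q,n)\bigr]=\sum_{t=1}^n\E_\bQ\,\KL(q_t\|\hat f_t).
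\]

\paragraph{Adversarial setting.}
Here the data are arbitrary and the benchmark is the best drifting sequence in hindsight:
\[
\Reg(\hat f;n,V)=\sup_{x_1,\ldots,x_n\in[0,1]}\ \sup_{f\in\D_{a,b}^n:\,V_n(f)\le V}\bigl\{\Lc(\hat f,n)-\Lc(f,n)\bigr\}.
\]
For a randomized algorithm, $\Lc(\hat f,n)$ is replaced by its mean over the internal randomness. We write
\[
\psi(n,V)=\sqrt{nV}\,\log^{3/4}(e+n/V),\qquad\psi(n,0)=0 .
\]
This function is non-decreasing in both arguments.

\subsection{Earlier work on tracking, bounded variation and matching}
Regret against moving comparators goes back to \citet{HW} and \citet{Zink}. For exp-concave losses in fixed dimension, the optimal order is $n^{1/3}V^{2/3}$ up to logarithms \citep{BW21}, and \citet{Li} find the dependence on dimension for Euclidean path length. These results do not cover an infinite-dimensional class with $L_1$ drift. Moving a jump by $\delta$ costs order $\delta$ in $L_1$ but order $\sqrt\delta$ in $L_2$. \citet{MU} estimate the current member of a drifting sequence of discrete or smooth distributions from a window of recent data, and \citet[Remark~2]{SWZ} mention a windowed OG calibrator. \citet{BW19} showed that linear forecasters are suboptimal for scalar sequences of bounded variation; Theorem~\ref{thm:window} is in the same spirit.

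A drifting monotone density is a function of bounded variation of the pair $(t,x)$. We approximate it on adaptive dyadic partitions, following \citet{BS}, and aggregate over trees as in \citet{WST}. The usual bounds in two dimensions carry logarithmic factors, both for bounded variation \citep{HR} and for bivariate monotone functions \citep{GW}. We avoid these factors with a weak-type estimate, analogous to that of \citet{CDPX} for Haar coefficients, which uses the connectedness of our level curves.

Our pathwise algorithm perturbs the normalized maximum likelihood rule of \citet{Sht}. It uses the random playout method of \citet{RSS} and a coupling of the kind used in smoothed online learning \citep{HRS,BDGR}. We need no smoothness assumption on the data, because the logarithmic loss supplies a bounded density to couple with. The relation between minimax log-loss regret and Rademacher complexity is developed by \citet{GM}, whose entropy bounds already point to the order $n^{1/3}$ at $V=0$. Finally, we use the planar matching theorems of \citet{Shor}, \citet{RT} and \citet{LS}, stated in Appendix~\ref{app:support}.

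\subsection{Our contributions}
\paragraph{Online monotone density estimation under drift.}
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item The minimax excess KL-risk has order $n^{1/3}+\sqrt{nV}$, with no logarithmic factor. A polynomial-time calibrator attains it under arbitrary dependence (Theorem~\ref{thm:risk}).
\item The minimax pathwise regret has order $n^{1/3}+\psi(n,V)$, with no condition on the observed sequence (Theorem~\ref{thm:regret}). The two criteria therefore have the same order when $V=0$ and differ by a factor of order $\log^{3/4}n$ when $V=1$.
\item Running OG, EA or any other order-invariant estimator on moving windows loses a polynomial factor (Theorem~\ref{thm:window}).
\end{itemize}

\paragraph{Application to sequential testing.}
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item The rates above are the cost, in log-wealth, of not knowing the time-varying log-optimal calibrator.
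\item One calibrator is asymptotically log-optimal under sublinear drift, without independence, stationarity or boundedness (Theorem~\ref{thm:logopt}).
\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:main} defines the algorithms, states the rates and gives the main steps of the pathwise upper bound. Section~\ref{sec:testing} treats sequential testing. The remaining proofs are in Appendix~\ref{app:proofs}.

\section{Online monotone density estimation under drift}\label{sec:main}
We use two standard devices. First, calibrators can be \emph{averaged}. If $\hat f^i$ has wealth $M^i_n=\prod_{t\le n}\hat f^i_t(X_t)$ and the weights $w_i>0$ sum to one, then $\hat f_t\propto\sum_iw_iM^i_{t-1}\hat f^i_t$ is a calibrator with wealth $\sum_iw_iM_n^i$. Its loss exceeds that of $\hat f^i$ by at most $\log(1/w_i)$. Second, both algorithms run afresh on successive epochs of lengths $N=1,2,4,\ldots$. We describe one epoch and number its rounds $1,\ldots,N$.

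\paragraph{Tree aggregation algorithm.}
Let $J\ge0$ be an integer with $8^J\le N^2$. For $0\le j\le J$, a \emph{cell of level $j$} is the product of a dyadic block of $2^{2J-j}$ consecutive rounds, starting no later than round $N$, and a dyadic subinterval of $[0,1]$ of length $2^{-j}$. The cells form a forest under inclusion, with at most four children per cell. Put
\[
\epsilon_j=(b-a)2^{j-J},\qquad \mathcal Y_j=\{a,a+\epsilon_j,a+2\epsilon_j,\ldots,b\}.
\]
A random \emph{expert} is generated as follows.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item Choose $J$ uniformly among its admissible values. Give each cell of level $0$ an independent uniform label in $\mathcal Y_0$.
\item Split each labelled cell of level $j<J$ with probability $1/2$. A labelled cell that is not split is a leaf.
\item If a cell with label $y$ is split, its children receive independent labels $y'\in\mathcal Y_{j+1}$ with probabilities proportional to $(1+|y'-y|/\epsilon_{j+1})^{-2}$.
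\end{enumerate}
The expert's prediction $g_t(x)$ is the label of the leaf containing $(t,x)$. It need not be monotone or integrate to one. Let $\pi$ be the resulting prior, and let $\lambda=1/(8b)$. The tree aggregation (TA) algorithm forms
\[
\pi_t(g)\propto\pi(g)\exp\Bigl\{-\lambda\sum_{s<t}\bigl(\|g_s\|_2^2-2g_s(X_s)\bigr)\Bigr\},\qquad \bar g_t=\sum_g\pi_t(g)g_t,
\]
and outputs the $L_2$ projection $\hat f^{\,\rm TA}_t$ of $\bar g_t$ onto $\D_{a,b}$.

\paragraph{Perturbed likelihood algorithm.}
Put $\kappa=b/a$, and divide $[0,1]$ into $N^2$ equal bins, each containing its left endpoint. Let $v\in[N^{-1/2},N]$ be an integer power of two. Let $\Cc_v$ be the convex set of sequences $\varphi=(\varphi_t)_{t\le N}$ of non-increasing functions, constant on the bins, such that
\[
\log a\le\varphi_t\le\log b,\qquad\int_0^1e^{\varphi_t}\le1+\frac b{N^2},\qquad\sum_{t=2}^N\|\varphi_t-\varphi_{t-1}\|_1\le\Bigl(\frac2a+2\log\kappa\Bigr)v .
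\]
Draw a Poisson process of intensity $\kappa$ on $(0,N]\times[0,1]$ and give its points independent uniform signs. Let $\Xi$ be the resulting signed counting measure, and put
\[
\xi_t(\varphi)=\int_{(t-1,t]\times[0,1]}\varphi_t(z)\,\Xi(\mathrm ds,\mathrm dz),\qquad c_0=\frac2{1-e^{-1}} .
\]
For a nonempty $\Cc\subseteq\Cc_v$, define
\begin{equation}\label{eq:Psi}
\Psi_t(x)=\sup_{\varphi\in\Cc}\Bigl\{\sum_{s<t}\varphi_s(x_s)+\varphi_t(x)+c_0\sum_{s>t}\xi_s(\varphi)\Bigr\}.
\end{equation}
This is a maximized log-likelihood in which signed random points stand in for the future. It is non-increasing in $x$. Hence the \emph{deterministic rule} $\hat f_t\propto e^{\E\Psi_t}$ and the \emph{randomized rule} $\hat f_t\propto e^{\Psi_t}$, with $\Xi$ redrawn at each round, are calibrators.

The randomized perturbed likelihood algorithm $\hat f^{\,\rm RPL}$ is the uniform average, over $v$, of the randomized rules for $\Cc_v$.

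To treat small drift we also split $\Cc_v$. Let $\gamma_t(y)$ be the length of $\{\varphi_t>y\}$, and let $\bar\gamma(y)=N^{-1}\sum_t\gamma_t(y)$. With $k=\lceil N^{1/3}\rceil$ and $y_i=\log a+(i/k)\log\kappa$, call
\[
(r_0,\ldots,r_k),\qquad r_i=\lfloor k\bar\gamma(y_i)\rfloor,
\]
the \emph{profile} of $\varphi$. Profiles are non-increasing, so there are at most $\binom{2k+1}{k}\le4^k$ of them. The algorithm $\hat f^{\,\rm PL}$ is the uniform average of the deterministic rules over all $v$ and all nonempty subsets of $\Cc_v$ obtained by fixing the profile.

\subsection{Risk bounds under drift}
The risk bound rests on the following approximation property of the prior.

\begin{lemma}\label{lem:tree}
For every $f\in\D_{a,b}^N$ there is an expert $g$ such that
\[
\log\frac1{\pi(g)}+\sum_{t=1}^N\|g_t-f_t\|_2^2\le C\Bigl(N^{1/3}+\sqrt{NV_N(f)}\Bigr).
\]
\end{lemma}

\begin{theorem}[Minimax excess KL-risk]\label{thm:risk}
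Let $n\ge1$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item The TA algorithm uses $O(t^{4/3})$ arithmetic operations at round $t$. For every well-specified $\bQ$,
\[
\Risk_\bQ(\hat f^{\,\rm TA};n)\le C\Bigl(n^{1/3}+\E_\bQ\sqrt{nV_n(q)}\Bigr).
\]
\item For every algorithm $\hat f$ and every $V\in[0,n]$, there is a deterministic $q\in\D_{a,b}^n$ with $V_n(q)\le V$ such that, for independent $X_t\sim q_t$,
\[
\Risk_\bQ(\hat f;n)\ge c\bigl(n^{1/3}+\sqrt{nV}\bigr).
\]
\end{enumerate}
\end{theorem}

A simpler response to drift is to discard old data. Call $\hat f$ a \emph{window algorithm} if there are deterministic lengths $m_t\le t-1$ such that $\hat f_t$ is a symmetric function of the last $m_t$ observations. The lengths and the functions may depend on $t$, $n$ and $V$. This class includes OG, EA, their moving-window versions, and their versions with scheduled restarts.

\begin{theorem}[Windows are suboptimal]\label{thm:window}
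For every window algorithm $\hat f$, every $n$ and every $V\in(0,n]$, there is a deterministic $q\in\D_{a,b}^n$ with $V_n(q)\le V$ such that, for independent $X_t\sim q_t$,
\[
\Risk_\bQ(\hat f;n)\ge c\,n^{3/5}V^{2/5}.
\]
\end{theorem}

At $V=1$ this is $n^{3/5}$, while the optimal rate is $n^{1/2}$. A stable sloping part of a density calls for a long memory, and a moving jump calls for a short one. TA can use both at the same time, at different locations in $[0,1]$.

\subsection{Bounding regret under drift}
Our main result gives the exact order of the minimax regret.

\begin{theorem}[Minimax pathwise regret]\label{thm:regret}
For every $n\ge1$ and $V\in[0,n]$,
\[
c\bigl(n^{1/3}+\psi(n,V)\bigr)\le\inf_{\hat f}\Reg(\hat f;n,V)\le\Reg(\hat f^{\,\rm PL};n,V)\le C\bigl(n^{1/3}+\psi(n,V)\bigr).
\]
The infimum includes randomized algorithms and algorithms with non-monotone predictions. Moreover, $\hat f^{\,\rm RPL}$ can be implemented in expected time polynomial in $t$ at round $t$, and
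\[
\Reg(\hat f^{\,\rm RPL};n,V)\le C\bigl(\sqrt n+\psi(n,V)\bigr).
\]
Both upper bounds also hold for $V>n$.
\end{theorem}

The extra factor has a geometric source. The level sets of $(t,x)\mapsto f_t(x)$ are bounded by curves, and the drift is their integrated vertical length. In hindsight, these curves can be bent around the points $(t,X_t)$ at every scale. Matching theory describes how many surplus points a curve of given length can enclose, and the answer involves the power $3/4$ of a logarithm.

\subsection{Main steps for the pathwise upper bounds (Theorem~\ref{thm:regret})}
We work in one epoch. The two lemmas below, the running time and the lower bound are proved in Appendix~\ref{app:regret}.

\medskip\noindent\textbf{Step 1: rounding the comparator.}
Let $f$ be a comparator up to some round $n\le N$, and continue it by $f_t=f_n$ for $t>n$. Choose the smallest admissible $v$ with $V_N(f)\le2v$. It exists because $V_N(f)\le2N$, and it satisfies $v\le\max\{V_N(f),2N^{-1/2}\}$. On each bin, let $\varphi_t$ be the value of $\log f_t$ at the left endpoint. By monotonicity,
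\[
\varphi_t\ge\log f_t,\qquad\int e^{\varphi_t}\le1+b/N^2,\qquad\|\varphi_t-\log f_t\|_1\le(\log\kappa)/N^2 .
\]
Hence $\sum_t\|\varphi_t-\varphi_{t-1}\|_1\le V_N(f)/a+2(\log\kappa)/N$, and $\varphi\in\Cc_v$. It suffices to compete with $\sum_{t\le n}\varphi_t(x_t)$.

\medskip\noindent\textbf{Step 2: replacing the adversary by random points.}
The normalizing constant of each prediction is controlled by one row of the Poisson process.

\begin{lemma}\label{lem:step}
For every nonempty $\Cc\subseteq\Cc_v$, every bounded $H:\Cc\to\mathbb R$ and every $t\le N$,
\[
\log\int_0^1\exp\Bigl(\sup_{\varphi\in\Cc}\{H(\varphi)+\varphi_t(x)\}\Bigr)\dd x\le\E\sup_{\varphi\in\Cc}\{H(\varphi)+c_0\xi_t(\varphi)\}+\frac b{N^2}.
\]
\end{lemma}

Fix the data. Put $\Phi_t=\E\Psi_t(x_t)$ for $t\ge1$, and $\Phi_0=c_0\E\sup_{\varphi\in\Cc}\sum_t\xi_t(\varphi)$. Convexity of $\Psi\mapsto\log\int e^\Psi$, followed by Lemma~\ref{lem:step} conditionally on the rows after $t$, gives
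\[
\log\int e^{\E\Psi_t}\le\E\log\int e^{\Psi_t}\le\Phi_{t-1}+b/N^2 .
\]
Thus both rules satisfy $\E\log\hat f_t(x_t)\ge\Phi_t-\Phi_{t-1}-b/N^2$. Since the $\xi_s$ are centered, $\Phi_n\ge\sup_{\varphi\in\Cc}\sum_{t\le n}\varphi_t(x_t)$. Summing over $t$ yields
\begin{equation}\label{eq:relax}
\sup_{\varphi\in\Cc}\sum_{t\le n}\varphi_t(x_t)-\sum_{t\le n}\E\log\hat f_t(x_t)\le\Phi_0+b,\qquad n\le N.
\end{equation}

\medskip\noindent\textbf{Step 3: controlling the motion of a level curve.}
For a path $\gamma\in[0,1]^N$, let $|\gamma|=\sum_{t\ge2}|\gamma_t-\gamma_{t-1}|$, let $\bar\gamma$ be its mean, and let $A(\gamma)=\{(s,z):z<\gamma_{\lceil s\rceil}\}$ be the region below it. Put $S(x)=\Xi((0,N]\times[0,x))$.

\begin{lemma}\label{lem:curve}
For each admissible $v$ there is a random variable $Y\ge0$ with $\E Y\le C\psi(N,v)$ such that, simultaneously for all paths $\gamma$,
\[
|\Xi(A(\gamma))-S(\bar\gamma)|\le C\psi(N,v)\bigl(1+|\gamma|/v\bigr)+Y .
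\]
\end{lemma}

For $\varphi\in\Cc_v$ and $z<1$, the layer-cake formula gives
\[
\varphi_t(z)=\log a+\int_{\log a}^{\log b}\one\{z<\gamma_t(y)\}\dd y,\qquad\int_{\log a}^{\log b}|\gamma(y)|\dd y=\sum_{t\ge2}\|\varphi_t-\varphi_{t-1}\|_1\le Cv .
\]
Integrate Lemma~\ref{lem:curve} over $y$. The constant $\log a$ contributes a centered term that does not depend on $\varphi$, so
\begin{equation}\label{eq:Phi0}
\Phi_0\le C\psi(N,v)+c_0\,\E\sup_{\varphi\in\Cc}\int_{\log a}^{\log b}S(\bar\gamma(y))\dd y .
\end{equation}

\medskip\noindent\textbf{Step 4: the stationary part and aggregation.}
The process $S$ has centered independent increments and variance $\kappa Nx$. By Doob's inequality, $\E\sup_{x\in I}S(x)\le2\sqrt{\kappa N|I|}$ for every interval $I\subseteq[0,1]$. For $\Cc=\Cc_v$, the last term of \eqref{eq:Phi0} is therefore at most $C\sqrt N$.

Suppose instead that the profile is fixed. For $y\in[y_{i-1},y_i]$, the point $\bar\gamma(y)$ lies in $I_i=[r_i/k,(r_{i-1}+1)/k]\cap[0,1]$, and $\sum_{i=1}^k|I_i|\le2$. The last term of \eqref{eq:Phi0} is then at most
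\[
\frac Ck\sum_{i=1}^k\sqrt{N|I_i|}\le C\sqrt{2N/k}\le CN^{1/3}.
\]
Averaging over $v$ and over the profiles costs at most $CN^{1/3}$. By Step~1, $\psi(N,v)\le\psi(N,V_N(f))+CN^{1/3}$. Together with \eqref{eq:relax}, this proves both upper bounds within an epoch. The drift in each epoch is at most the total drift $V$, and the bounds grow at least geometrically with the epoch index. Summing over the epochs proves the upper bounds of Theorem~\ref{thm:regret}.

\section{Applying the algorithms to sequential testing}\label{sec:testing}
\subsection{Tracking the log-optimal calibrator}
Suppose that, under the null hypothesis, $\mathbb P(P_t\le u\mid\mathcal F_{t-1})\le u$ for all $t$ and $u$. For predictable $h_t\in\D$, the wealth $M_n(h)=\prod_{t\le n}h_t(P_t)$ is a nonnegative supermartingale. By Ville's inequality, rejecting at $\tau_\alpha=\inf\{n:M_n(h)\ge1/\alpha\}$ has level $\alpha$. Under an alternative $\bQ$, the benchmark is the log-optimal calibrator \citep{RW,HWR},
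\[
h_t^{\rm opt}\in\operatorname*{argmax}_{h\in\D}\E_\bQ[\log h(P_t)\mid\mathcal F_{t-1}].
\]
If $\bQ$ is well specified, then $h_t^{\rm opt}=q_t$. Since $\log M_n(h)=-\Lc(h,n)$ and averaging two calibrators costs at most $\log2$, Theorems~\ref{thm:risk} and~\ref{thm:regret} give the following.

\begin{corollary}\label{cor:test}
Let $\hat h$ be the equally weighted average of the TA and PL calibrators. For every well-specified $\bQ$ and every $n$,
\[
\E_\bQ\bigl[\log M_n(h^{\rm opt})-\log M_n(\hat h)\bigr]\le C\Bigl(n^{1/3}+\E_\bQ\sqrt{nV_n(h^{\rm opt})}\Bigr).
\]
For every sequence of p-values and every $n$,
\[
\log M_n(\hat h)\ge\sup_{h\in\D_{a,b}^n}\Bigl\{\log M_n(h)-C\bigl(n^{1/3}+\psi(n,V_n(h))\bigr)\Bigr\}.
\]
In particular, the test has rejected by the first time the right-hand side reaches $\log(1/\alpha)$.
\end{corollary}

\subsection{Asymptotic log-optimality beyond iid alternatives}
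\citet{HWR} prove asymptotic log-optimality for iid p-values with a density in a known class $\D_{a,b}$. The next result removes these assumptions. Write $\log_+x=\max\{\log x,0\}$.

\begin{theorem}[Asymptotic log-optimality]\label{thm:logopt}
There is a single calibrator $\hat h$ with the following property. Let $\bQ$ be any law, and let $h_t\in\D$ be any predictable sequence such that, almost surely, $V_n(h)/n\to0$ and
\[
\sup_t\E_\bQ\bigl[\log_+^2h_t(P_t)\mid\mathcal F_{t-1}\bigr]\le K
\]
for some constant $K$. Then
\[
\limsup_{n\to\infty}\frac1n\bigl(\log M_n(h)-\log M_n(\hat h)\bigr)\le0\qquad\bQ\text{-almost surely}.
\]
If $h_t$ is the conditional density of $P_t$, the limit exists and equals zero.
\end{theorem}

For example, the theorem covers one-sided Gaussian p-values with bounded predictable means $\mu_t\ge0$ such that $\sum_{t\le n}|\mu_t-\mu_{t-1}|=o(n)$. Their densities are unbounded, so they lie outside every class $\D_{a,b}$ when $\mu_t>0$. The sublinear scale for the drift is the right one: by Theorem~\ref{thm:risk}(ii), a drift of $\varepsilon n$ forces a worst-case loss of at least $c\sqrt\varepsilon$ per round.

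\section{Discussion}
We have determined, up to constants, the cost of tracking a monotone density and hence a log-optimal calibrator. The cost of drift is $\sqrt{nV}$ against the true conditional densities and $\sqrt{nV}\log^{3/4}(e+n/V)$ against the best sequence in hindsight.

Our constants depend on $a$ and $b$, and we have not optimized this dependence. For $V<1$, our optimal pathwise algorithm averages superpolynomially many rules, while the polynomial-time version pays $\sqrt n$ in place of $n^{1/3}$. Closing this computational gap under drift, and finding the leading constants of the drift terms, remain open.

\appendix
\section{Proofs}\label{app:proofs}
We write $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$ and use $\KL(p\|q)\ge d_H^2(p,q)$. For the lower bounds, fix $\theta\in(0,1/4]$ with $[1-2\theta,1+2\theta]\subseteq[a,b]$. For an integer $k\ge1$, let $B_1,\ldots,B_k$ be the consecutive intervals of length $1/k$ in $[0,1]$, and define the staircase density
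\begin{equation}\label{eq:stair}
q^\circ(x)=q_i^\circ:=1+\frac\theta k\Bigl(\frac{k+1}2-i\Bigr),\qquad x\in B_i .
\end{equation}
Its values lie in $[1-\theta/2,1+\theta/2]$, and consecutive values differ by $\theta/k$.

\subsection{Proof of the risk bounds}
\subsubsection{Proof of Lemma~\ref{lem:tree}}
Let $J$ be the largest admissible integer with $V_N(f)\le2N4^{-J}$; the value $J=0$ always qualifies. Put $v=N4^{-J}$ and $\eta=2^{-J}$. By maximality and by $8^J\le N^2$,
\begin{equation}\label{eq:J}
\frac v\eta=N2^{-J}\le2N^{1/3}+\sqrt{2NV_N(f)},\qquad\frac1v\le N^{1/3}\le\frac v\eta .
\end{equation}
We construct an expert with this $J$ for which both terms in the lemma are at most $Cv/\eta$.

\medskip\noindent\textbf{Level curves.}
Identify round $t$ with the time interval $((t-1)4^{-J},t4^{-J}]$. The epoch becomes $(0,v]$, and a cell $R$ of level $j$ becomes a square of side $\ell(R)=2^{-j}$. Put $F(s,x)=(f_t(x)-a)/(b-a)$ for $s$ in round $t$. Extend $F$ to the plane by using the first round for $s\le0$, the last round for $s>v$, the value $1$ for $x<0$, and the value $0$ for $x>1$.

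For $y\in(0,1)$, let $\Gamma_y$ be the graph of $s\mapsto\sup\{x:F(s,x)>y\}$, with its jumps filled in by vertical segments. It is a connected, unbounded curve. Define a measure by $\mu(A)=\int_0^1\operatorname{length}(\Gamma_y\cap A)\dd y$. By the layer-cake formula, the vertical segments have total mass $V_N(f)/(b-a)$. Therefore
\begin{equation}\label{eq:mass}
\mu([-r,r]\times\mathbb R)\le2r+Cv\qquad(r>0).
\end{equation}
Let $mR$ denote the closed square concentric with $R$ and $m$ times as wide, and put
\[
\omega(R)=\ell(R)\,\osc(F;3R),
\]
where $\osc$ is the supremum minus the infimum. If $y$ lies strictly between the infimum and the supremum of $F$ on $3R$, then $\Gamma_y$ meets $3R$. Being connected and unbounded, it has length at least $\ell(R)/2$ in $4R$. Hence
\begin{equation}\label{eq:charge}
\omega(R)\le2\mu(4R).
\end{equation}

\medskip\noindent\textbf{A weak-type estimate.}
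Call a cell \emph{small} if $\ell(R)\le v$. Let $\mathcal N(u)$ be the number of small cells, over all levels, with $\omega(R)>u$. We claim that
\begin{equation}\label{eq:weak}
\mathcal N(u)\le Cv/u\qquad(u>0).
\end{equation}
For every small cell, $4R$ lies in $[-3v,3v]\times\mathbb R$, which has mass at most $Cv$. We count three types of cells.

First consider the small cells of the largest size. Their squares $4R$ have bounded overlap, so by \eqref{eq:charge} they contribute at most $Cv/u$.

Every other small cell $R$ has a small parent $R^+$. Call $R$ \emph{regular} if $\omega(R^+)\le8\omega(R)$. Suppose that $R,R'$ are regular, that $\omega(R),\omega(R')\in(u,2u]$, and that $4R$ meets $4R'$. If $\ell(R')\le\ell(R)/8$, then $3R'\subseteq5R\subseteq3R^+$, so
\[
\omega(R')\le\frac{\ell(R')}{2\ell(R)}\,\omega(R^+)\le\frac1{16}\cdot8\cdot2u=u,
\]
a contradiction. Thus the sides of $R$ and $R'$ differ by a factor of at most four. It follows that the squares $4R$ of the regular cells with $\omega(R)\in(u,2u]$ have bounded overlap, and by \eqref{eq:charge} there are at most $Cv/u$ of them. Summing this bound at $u,2u,4u,\ldots$ shows that regular cells contribute at most $Cv/u$ to $\mathcal N(u)$.

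Each remaining cell with $\omega(R)>u$ has a parent with $\omega(R^+)>8u$. Altogether,
\[
\mathcal N(u)\le Cv/u+4\mathcal N(8u).
\]
The quantity $\mathcal N^*=\sup_uu\mathcal N(u)$ is finite, since there are finitely many cells and $\omega\le1$. The last display gives $\mathcal N^*\le Cv+\mathcal N^*/2$, which proves \eqref{eq:weak}.

\medskip\noindent\textbf{Summing over the cells.}
By \eqref{eq:weak},
\[
\sum_{R\text{ small}:\,\omega(R)>\eta}\log\bigl(2+\omega(R)/\eta\bigr)\le\sum_{i\ge0}\mathcal N(2^i\eta)\log(2+2^{i+1})\le Cv/\eta .
\]
At a side length $\ell=2^iv$ with $i\ge1$, there are $1/\ell$ cells. By \eqref{eq:mass} and \eqref{eq:charge}, their values of $\omega$ sum to at most $C\ell$. By Jensen's inequality and \eqref{eq:J}, these cells contribute at most
\[
\sum_{i\ge1}\frac1{2^iv}\log\bigl(2+C4^iv^2/\eta\bigr)\le\frac Cv\Bigl(1+\frac{v^2}\eta\Bigr)\le Cv/\eta .
\]
Consequently,
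\begin{equation}\label{eq:sum}
\sum_{R:\,\omega(R)>\eta}\log\bigl(2+\omega(R)/\eta\bigr)\le Cv/\eta .
\end{equation}

\medskip\noindent\textbf{The expert.}
Starting from the roots, split a cell exactly when $\omega(R)>\eta$. No cell of level $J$ is split, since there $\omega\le\ell=\eta$. Label each cell of level $j$ that is reached by an element of $\mathcal Y_j$ within $\epsilon_j$ of some value of $f$ on that cell.

There are $\lceil v\rceil$ roots. By \eqref{eq:J}, their labels and splitting decisions, together with the choice of $J$, contribute at most
\[
C\lceil v\rceil(J+1)+C\log(2N)\le Cv/\eta
\]
to $\log(1/\pi(g))$. If a cell $R$ of level $j$ is split, the label of each child differs from that of $R$ by at most $(2+\omega(R)/\eta)\epsilon_{j+1}$. The normalizing sum in the law of the child's label is at most $4$. Hence the labels and splitting decisions of the children cost at most $C\log(2+\omega(R)/\eta)$. By \eqref{eq:sum}, $\log(1/\pi(g))\le Cv/\eta$, and there are at most $Cv/\eta$ leaves.

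On a leaf of level $j$, the oscillation of $f$ is at most $(b-a)\eta2^j=\epsilon_j$, so $|f-g|\le2\epsilon_j$ there. The leaf contributes at most $2^{2J-j}\cdot2^{-j}\cdot4\epsilon_j^2=4(b-a)^2$ to $\sum_t\|g_t-f_t\|_2^2$. Summing over the leaves completes the proof. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm:risk}}
\textbf{Upper bound.}
Work in one epoch, up to a round $n\le N$. Write $\E_{t-1}$ for conditional expectation given the past. For an expert $g$, put
\[
d_t(g)=\|g_t-q_t\|_2^2,\qquad Z_t(g)=\|g_t\|_2^2-2g_t(X_t)-\|q_t\|_2^2+2q_t(X_t).
\]
Then $\E_{t-1}Z_t=d_t$, $|Z_t-d_t|\le4b$, and the conditional variance of $Z_t$ is at most $4bd_t$. Since $\lambda=1/(8b)$ and $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E_{t-1}e^{\pm\lambda(Z_t-d_t)}\le e^{\lambda d_t/2}$. As $d_t\le b^2$, it follows that
\begin{equation}\label{eq:mgf}
\E_{t-1}e^{-\lambda Z_t}\le1-cd_t,\qquad\E_{t-1}e^{\lambda(Z_t-3d_t/2)}\le1 .
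\end{equation}
Define
\[
W_n=\sum_g\pi(g)e^{-\lambda\sum_{t\le n}Z_t(g)},\qquad W_n'=\sum_g\pi(g)e^{\lambda\sum_{t\le n}(Z_t(g)-3d_t(g)/2)}.
\]
We have $W_t/W_{t-1}=\sum_g\pi_t(g)e^{-\lambda Z_t(g)}$. By Jensen's inequality and \eqref{eq:mgf},
\[
\E_{t-1}\log(W_t/W_{t-1})\le-c\sum_g\pi_t(g)d_t(g)\le-c\|\bar g_t-q_t\|_2^2,\qquad\E\log W_n'\le0 .
\]
On every sample path and for every $g$, we also have $W_nW_n'\ge\pi(g)^2\exp\{-\frac{3\lambda}2\sum_{t\le n}d_t(g)\}$. Therefore
\[
c\,\E\sum_{t\le n}\|\bar g_t-q_t\|_2^2\le-\E\log(W_nW_n')\le\E\min_g\Bigl\{2\log\frac1{\pi(g)}+\frac{3\lambda}2\sum_{t\le n}d_t(g)\Bigr\}.
\]
The minimum is inside the expectation, so we may apply Lemma~\ref{lem:tree} to the realized sequence $q_1,\ldots,q_n,q_n,\ldots,q_n$. This bounds the right-hand side by $C(N^{1/3}+\E\sqrt{NV_n(q)})$. Projection onto the closed convex set $\D_{a,b}$ does not increase the distance to $q_t$, so
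\[
\KL(q_t\|\hat f_t^{\,\rm TA})\le\int\frac{(q_t-\hat f_t^{\,\rm TA})^2}{\hat f_t^{\,\rm TA}}\le\frac1a\|\bar g_t-q_t\|_2^2 .
\]
Summing over the epochs proves the risk bound.

\medskip\noindent\textbf{Running time.}
The exponential weight of an expert is a product over its leaves. The factor of a leaf depends only on its label, its elapsed area and the number of past observations in it. For fixed $J$, one upward and one downward sum-product pass on the forest give the total weight and the posterior probability that each cell is a leaf with each label. Level $j$ has at most $2^j(N2^{j-2J}+1)$ cells, each costing $O(4^{J-j})$ operations. The sum over $j$ and $J$ is $O(N^{4/3})$.

The function $\bar g_t$ is constant on at most $N^{2/3}$ equal bins. Its projection is obtained by isotonic regression on these bins, followed by adding a constant and clipping to $[a,b]$. The constant is the Lagrange multiplier that makes the integral equal to one. This also takes $O(N^{4/3})$ operations.

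\medskip\noindent\textbf{Lower bound.}
Let $k=\lceil\min\{n^{1/3},(n/V)^{1/4}\}\rceil$. Cut time into blocks of $k^3$ rounds, and on each block use an independent uniformly chosen density from Lemma~\ref{lem:assouad}. If $k^3\ge n$, the drift is zero. Otherwise $k^4\ge n/V$, and the drift is at most $(n/k^3)/k\le V$. At each round, the algorithm has seen at most $k^3$ observations from the current density, and earlier blocks are independent of it. By Lemma~\ref{lem:assouad}, the average risk is at least $cn/k^2\ge c(n^{1/3}+\sqrt{nV})$. Some realization of the sequence has at least this risk. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm:window}}
Let $k=\lceil2(n/V)^{1/5}\rceil$. It suffices to obtain risk $cn/k^2$. If $m_t\le k^3$ for at least half of the rounds, Lemma~\ref{lem:assouad} gives this with a density that does not change over time.

Otherwise, $m_t>k^3$ for at least half of the rounds. For $i\in\{0,1\}$, put $z_i=1/2+i/k^2$ and $q^{(i)}(x)=1+\theta(\one\{x\le z_i\}-z_i)$. These densities lie in $\D_{a,b}$ and satisfy
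\[
\|q^{(0)}-q^{(1)}\|_1\le k^{-2},\qquad\delta^2:=d_H^2(q^{(0)},q^{(1)})\ge ck^{-2}.
\]
Let $(\sigma_s)_{s\in\mathbb Z}$ be the stationary Markov chain on $\{0,1\}$ that flips with probability $k^{-3}$. Given the chain, draw the $X_s\sim q^{(\sigma_s)}$ independently.

Fix $t$ with $m=m_t>k^3$. The reflection $s\mapsto2t-m-1-s$ preserves the law of the process, maps the window to itself, and sends $t$ to $t-m-1$. Since $\hat f_t$ is symmetric, $(\hat f_t,\sigma_t)$ and $(\hat f_t,\sigma_{t-m-1})$ have the same law. The two states differ with probability
\[
\tfrac12\bigl(1-(1-2k^{-3})^{m+1}\bigr)\ge2/5 .
\]
When they differ, $\hat f_t$ is at Hellinger distance at least $\delta/2$ from one of the two densities. Thus $d_H(\hat f_t,q^{(\sigma_t)})\ge\delta/2$ with probability at least $1/5$, and the expected number of rounds with such an error is at least $n/10$.

The expected drift is at most $nk^{-5}\le V/32$. Hence the drift exceeds $V$ with probability at most $1/32$, and this event accounts for at most $n/32$ of the expected errors. Some realization of the chain therefore has drift at most $V$ and at least $n/20$ expected errors. Its risk is at least $n\delta^2/80$. \hfill$\blacksquare$

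\subsection{Completing the proof of Theorem~\ref{thm:regret}}\label{app:regret}
\subsubsection{Proof of Lemma~\ref{lem:step}}
Let $\Psi(x)=\sup_\varphi\{H(\varphi)+\varphi_t(x)\}$ and $p=e^\Psi/\int e^\Psi$. The oscillation of $\Psi$ is at most $\log\kappa$, so $1/\kappa\le p\le\kappa$. Let $X,X'$ be independent with density $p$, and let $\varepsilon$ be an independent uniform sign. For every $\varphi\in\Cc$, Jensen's inequality gives
\[
\E\varphi_t(X)-\E\log p(X)\le\log\int e^{\varphi_t}\le b/N^2 .
\]
Since $\log\int e^\Psi=\E[\Psi(X)-\log p(X)]$, symmetrization yields
\begin{align*}
\log\int e^\Psi-\frac b{N^2}&\le\E\sup_\varphi\{H(\varphi)+\varphi_t(X)-\E\varphi_t(X')\}\\
&\le\E\sup_\varphi\{H(\varphi)+\varepsilon(\varphi_t(X)-\varphi_t(X'))\}\le\E\sup_\varphi\{H(\varphi)+2\varepsilon\varphi_t(X)\}.
\end{align*}
We now realize $(X,\varepsilon)$ inside the Poisson process. Keep each point $(s,z)$ of row $t$ with probability $p(z)/\kappa$. The event $G$ that some point is kept has probability $1-e^{-1}$. On $G$, let $(X,\varepsilon)$ be the position and sign of the earliest kept point. Off $G$, draw them independently with the required law. Then $(X,\varepsilon)$ has the required law and is independent of $G$. All other signs remain centered, so
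\[
\E[c_0\xi_t(\varphi)\mid X,\varepsilon]=c_0(1-e^{-1})\varepsilon\varphi_t(X)=2\varepsilon\varphi_t(X).
\]
The conditional Jensen inequality for the supremum finishes the proof. \hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{lem:curve}}
Write $\Xi=\Pi^+-\Pi^-$, where $\Pi^\pm$ are Poisson processes of intensity $\kappa/2$. Let $u=\one_{A(\gamma)}-\one\{z<\bar\gamma\}$. The two intensities cancel, so it suffices to bound the deviation of $\int u\dd\Pi^+$ from its mean; the same argument applies to $\Pi^-$.

Tile $(0,N]\times[0,1]$ by rectangles of duration $N/(v\vee1)$ and height $v\wedge1$. There are $v\vee v^{-1}$ tiles, each with an expected number
\[
m=\tfrac\kappa2N(v\wedge v^{-1})\ge\tfrac12
\]
of points. Rescale both axes so that the tiles are unit squares. Put $\rho=C_0m^{-1/2}\log^{3/4}(e+m)$, with $C_0$ a sufficiently large absolute constant. Call a tile with $\nu$ points \emph{good} if $\rho\le1/2$, if $|\nu-m|\le m\rho$, and if its empirical distribution can be coupled with the uniform distribution on the tile within distance $\rho$.

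By the Poisson tail bound and Theorem~\ref{thm:LS}, a tile is bad with probability at most $Cm^{-4}$. This also holds when $\rho>1/2$, since $m$ is then bounded. Let $Y$ be the sum of $\nu+m$ over the bad tiles. As $|u|\le1$, it bounds their contribution for every $\gamma$. By the Cauchy--Schwarz inequality, $\E Y\le C(v\vee v^{-1})/m$. This is at most $Cv$ when $1\le v\le N$, and at most $C/(Nv^2)\le C$ when $N^{-1/2}\le v<1$. In both cases, $\E Y\le C\psi(N,v)$.

The function $u$ is locally constant away from two curves: the completed graph of $\gamma$, and the horizontal line at $\bar\gamma$. Their total rescaled length is
\[
\Lambda=(v\vee1)\bigl(2+|\gamma|/v\bigr).
\]
Their $\rho$-neighborhood $T$ has area at most $C\rho\Lambda$ when $\rho\le1/2$. Moreover, $u$ is nonzero on at most $\Lambda$ tiles. Indeed, for $v\ge1$ there are only $v$ tiles, and for $v<1$ the support of $u$ lies in a horizontal strip of rescaled height $|\gamma|/v$.

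In a good tile $R$, two coupled points have the same value of $u$ unless the uniform one lies in $T$. Hence
\[
\Bigl|\int_Ru\dd\Pi^+-m\int_Ru\Bigr|\le m\rho\,\one\{u\not\equiv0\text{ on }R\}+4m\operatorname{area}(R\cap T).
\]
The good tiles therefore contribute at most $Cm\rho\Lambda$ in total. Finally, $\sqrt m\,(v\vee1)=\sqrt{\kappa Nv/2}$ and $m\le\kappa N/v$, so $m\rho(v\vee1)\le C\psi(N,v)$. \hfill$\blacksquare$

\subsubsection{Running time of the randomized algorithm}
The function $\Psi_t$ is constant on $N^2$ bins. For $\Cc=\Cc_v$, each of its values maximizes a linear function of $N^3$ variables over an explicit bounded convex set. This set contains a ball of inverse-polynomial radius, centered at a sequence that is constant in time and decreases linearly across the bins within $(\log a,0)$. The ellipsoid method therefore computes each value to accuracy $1/N$ in polynomial time. Taking running minima restores exact monotonicity and preserves the accuracy. The logarithm of each prediction changes by at most $2/N$, which adds at most $2$ to the regret in an epoch. There are $O(\log2N)$ values of $v$, and $\Xi$ has $\kappa N$ points in expectation. \hfill$\blacksquare$

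\subsubsection{Proof of the lower bound}
Regret dominates the risk under any deterministic sequence with drift at most $V$. So Theorem~\ref{thm:risk}(ii), whose proof also applies to randomized algorithms, gives the lower bound $c(n^{1/3}+\sqrt{nV})$. It remains to obtain $c\psi(n,V)$ for $V>0$.

Let $k=\lceil(n/V)^{1/3}\rceil$, and let $k_0\ge2$ be a large constant. If $k\le k_0$, then $\psi(n,V)\le C\sqrt{nV}$. If $k>k_0$ and $k^2>n$, then $V\le8n^{-1/2}$ and $\psi(n,V)\le Cn^{1/3}$. We may therefore assume that $k_0<k\le\sqrt n$.

Draw the $X_t$ independently from the density $q^\circ$ in \eqref{eq:stair}. Every algorithm has $\E\Lc(\hat f,n)\ge\E\Lc(q^\circ,n)$. Thus it suffices to choose, in hindsight, a comparator $f$ with $V_n(f)\le V$ and
\begin{equation}\label{eq:goal}
\E\sum_{t\le n}\log\frac{f_t(X_t)}{q^\circ(X_t)}\ge c\psi(n,V).
\end{equation}

\medskip\noindent\textbf{The comparators.}
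For $x\in B_i$, write $U(x)=kx-(i-1)\in[0,1]$. Given numbers $u_{t,i}\in[0,1]$, put
\[
w_t(x)=\frac\theta k\sum_{i=1}^k\one\{x\in B_i,\ U(x)\le u_{t,i}\},\qquad f_t=\frac{q^\circ+w_t}{1+\int w_t}.
\]
Adding $w_t$ shifts the steps of $q^\circ$ to the right, and $f_t\in\D_{a,b}$ by the choice of $\theta$. Cut time into $\lfloor n/k^2\rfloor$ blocks of $k^2$ rounds. We take $t\mapsto u_{t,i}$ non-increasing within each block and zero after the last block. Its total variation is then at most $2n/k^2$, so
\[
V_n(f)\le2\sum_{t\ge2}\|w_t-w_{t-1}\|_1\le\frac{2\theta}{k^2}\cdot k\cdot\frac{2n}{k^2}\le\frac n{k^3}\le V .
\]
Put $p_i=q_i^\circ/k$. We have $0\le w_t/q^\circ\le1/k$, and $x-x^2\le\log(1+x)\le x$ for $x\ge0$. Hence a block $I$ contributes at least
\begin{equation}\label{eq:block}
\sum_{i=1}^k\frac\theta{kq_i^\circ}D_i-1,\qquad D_i=\sum_{t\in I}\bigl(\one\{X_t\in B_i,\ U(X_t)\le u_{t,i}\}-p_iu_{t,i}\bigr),
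\end{equation}
to the sum in \eqref{eq:goal}. Each $D_i$ can be optimized separately, in each block.

\medskip\noindent\textbf{Reduction to matching.}
Fix $I$ and $i$. Draw $k^2$ independent uniform variables, independently of the data. Sort them and attach them in increasing order to the rounds of $I$, as times $T_t$. For a non-increasing function $u:[0,1]\to[0,1]$, set $u_{t,i}=u(T_t)$.

Let $\nu\sim\operatorname{Bin}(k^2,p_i)$ be the number of rounds in $I$ with $X_t\in B_i$. Given $\nu$, the corresponding points $(T_t,U(X_t))$ form, as an unordered set, an iid uniform sample in the unit square. We can write
\[
D_i=\Bigl(\#\{\text{points on or below }u\}-\nu\int u\Bigr)+(\nu-k^2p_i)\int u-p_i\Bigl(\sum_{t\in I}u(T_t)-k^2\int u\Bigr).
\]
Uniformly in $u$, the second term is at most $|\nu-k^2p_i|$ in absolute value, which has mean at most $\sqrt{2k}$. Since $u$ is monotone, the third term is at most $p_ik^2$ times the Kolmogorov--Smirnov distance of the $T_t$ from uniformity. This bound has mean at most $Cp_ik\le C$.

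Choose $u$ to maximize the first term; the maximum is nonnegative. We have $\nu\ge k/2$ with probability tending to one as $k\to\infty$. Lemma~\ref{lem:layer} then gives
\[
\E D_i\ge c\sqrt k\log^{3/4}k-C\sqrt k .
\]
If $k_0$ is large enough, the mean of \eqref{eq:block} is at least $c\sqrt k\log^{3/4}k$. Summing over at least $n/(2k^2)$ blocks gives $cnk^{-3/2}\log^{3/4}k\ge c\psi(n,V)$, which is \eqref{eq:goal}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:logopt}}
Let $\hat h$ average the PL calibrators for $(a,b)=(1/B,B+1)$, $B=2,3,\ldots$, with weights $2^{1-B}$. For fixed $B$, put
\[
f_t=\frac1B+\Bigl(1-\frac1B\Bigr)\Bigl(\min\{h_t,B\}+\int(h_t-B)_+\Bigr)\in\D_{1/B,B+1}.
\]
The identity $|\min\{x,B\}-\min\{x',B\}|+|(x-B)_+-(x'-B)_+|=|x-x'|$ shows that $V_n(f)\le V_n(h)=o(n)$. Theorem~\ref{thm:regret} therefore gives $\log M_n(f)-\log M_n(\hat h)\le o(n)$ almost surely. Also,
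\[
\log h_t-\log f_t\le\log_+(h_t/B)+\log\frac B{B-1}.
\]
The variable $\log_+(h_t(P_t)/B)$ has conditional mean at most $K/\log B$ and conditional variance at most $K$. By the strong law for martingale differences, almost surely,
\[
\limsup_n\frac1n\bigl(\log M_n(h)-\log M_n(\hat h)\bigr)\le\frac K{\log B}+\log\frac B{B-1}.
\]
Letting $B\to\infty$ proves the first claim. If $h_t$ is the conditional density, then $M_n(\hat h)/M_n(h)$ is a nonnegative supermartingale under $\bQ$. It is almost surely bounded, so the lower limit is nonnegative. \hfill$\blacksquare$

\section{Supporting lemmas}\label{app:support}
We use the following two published theorems.

\begin{theorem}[\citealp{LS}; in this form, \citealp{GS}]\label{thm:LS}
For every $r>0$ there is a constant $C_r$ with the following property. Take $\nu\ge2$ independent uniform points in $[0,1]^2$. With probability at least $1-C_r\nu^{-r}$, their empirical distribution has a coupling with the uniform distribution under which the two points are always within distance $C_r\nu^{-1/2}\log^{3/4}\nu$.
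\end{theorem}

\begin{theorem}[\citealp{Shor,RT}]\label{thm:Shor}
Take two independent samples of $\nu$ uniform points in $[0,1]^2$. Match as many points of the first sample as possible to distinct points of the second sample lying above them and to their right. For all sufficiently large $\nu$, the expected number of unmatched points in the first sample is at least $c\sqrt\nu\log^{3/4}\nu$, where $c>0$ is absolute.
\end{theorem}

\begin{lemma}\label{lem:layer}
For $\nu$ independent uniform points $(T_j,U_j)$ in $[0,1]^2$ and all sufficiently large $\nu$,
\[
\E\max_u\Bigl\{\sum_{j=1}^\nu\one\{U_j\le u(T_j)\}-\nu\int_0^1u\Bigr\}\ge c\sqrt\nu\log^{3/4}\nu,
\]
where the maximum is over non-increasing functions $u:[0,1]\to[0,1]$.
\end{lemma}

\begin{proof}
The maximum is attained at one of the finitely many staircases generated by subsets of the points. Let $\#_1,\#_2$ count the two samples in Theorem~\ref{thm:Shor}. By Hall's theorem, the number of unmatched points is $\max_A(\#_1A-\#_2A)$, over sets $A$ closed under moving up and to the right. Writing $|A|$ for area,
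\[
\#_1A-\#_2A=(\#_1A-\nu|A|)+(\#_2A^c-\nu|A^c|).
\]
The suprema of the two terms have the same law, by a half-turn of the square. Each $A^c$ is contained in a set $\{(s,z):z\le u(s)\}$ of the same area, with $u$ non-increasing. The expectation in the lemma is therefore at least half the expected number of unmatched points.
\end{proof}

\begin{lemma}\label{lem:assouad}
For every $k\ge1$ there are densities $q^\sigma\in\D_{a,b}$, $\sigma\in\{0,1\}^k$, at mutual $L_1$ distance at most $1/k$, with the following property. If $\sigma$ is uniform and $\tilde f$ is any density computed from at most $k^3$ independent observations from $q^\sigma$ and from independent randomness, then $\E\,\KL(q^\sigma\|\tilde f)\ge c/k^2$.
\end{lemma}

\begin{proof}
This is Assouad's argument. Let $\chi_i$ equal $1$ on the left half of $B_i$, $-1$ on its right half, and $0$ elsewhere. Put $q^\sigma=q^\circ+\frac\theta{2k}\sum_i\sigma_i\chi_i$. These densities are non-increasing, take values in $[1-\theta,1+\theta]$, and have the stated distances.

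Two densities that differ only in $\sigma_i$ have squared $L_2$ distance $\theta^2/(4k^3)$, and hence KL divergence at most $\theta^2/(2k^3)$. By Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation. The square roots of the two densities are at squared distance at least $ck^{-3}$ in $L_2(B_i)$. The triangle inequality then gives
\[
\E\int_{B_i}\Bigl(\sqrt{\tilde f}-\sqrt{q^\sigma}\Bigr)^2\ge ck^{-3}.
\]
Summing over $i$ and using $\KL\ge d_H^2$ proves the lemma.
\end{proof}

\end{document}
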